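# Exact Worst-Case Data Length for Stable Switching of Input-Output History Feedback Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-output history feedback controller runs a dynamic controller over encrypted data by applying one gain to a queue of past signals. The controller can be changed online by replacing the gain, but repeated replacements may destabilize the loop even if every controller is stabilizing. This paper determines the data length $L$ needed to prevent this with one fixed gain per controller. For a controllable and observable linear plant of order $n$, any $k\ge2$ stabilizing linear controllers of order at most $p$ have exact history representations of length $p+(k-1)(n+p-1)$ that are stable under arbitrary switching. If $p\ge n-1$ or the plant state is measured, then for every such plant some family of controllers needs exactly this length. Under the same condition, if $n+p\ge4$ and the closed-loop time constants are bounded by $\tau\ge1$, the worst-case value of $n+L$ is $(n+p)\min\{k,\tau\}$ up to absolute constant factors.

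## I. Introduction

Encrypted control lets an untrusted server evaluate a control law without learning its parameters or signals [2]. Dynamic controllers are difficult to encrypt because their recursive state updates accumulate scaling factors and ciphertext noise [3]. Teranishi, Sadamoto, and Kogiso [1] removed the controller state by introducing the input-output history feedback controller (IOHFC), $u_t=Kd_t$. The vector $d_t$ is a queue of recent references, outputs, and re-encrypted inputs. For data length $L$, their implementation takes $L+1$ homomorphic multiplications per sampling period.

The queue has a property that was not exploited in [1]: it is updated in the same way for every controller. An operator can therefore change the controller by replacing the encrypted gain, with no state to convert or reset. This study asks whether such changes can be made safe at all times, and how much history that requires.

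### A. Problem of switching encrypted controllers

Switching among stabilizing controllers can cause instability, depending on how they are realized. Section VI gives two controllers for which the gains of [1] are unstable under switching for every data length.

The closest earlier result is due to Hespanha and Morse [4]. They used the Youla parameterization to show that stabilizing controllers of a continuous-time plant have state-space realizations that tolerate arbitrary switching. Related constructions and extensions to switched plants appear in [5], [6]. For a fixed plant, the dimension of these realizations need not grow with the number of controllers. However, their states are updated by mode-dependent matrices, which restores the recursion that the IOHFC was meant to remove. Supervisory control [7] shares one state among controllers, but it relies on a switching logic with a dwell time.

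Other studies work with polynomial models. Positive-real completions give sufficient stability conditions for two-mode systems in [8], and superstabilizing controllers for switched autoregressive models are designed in [9]. Recently, Lee et al. [10] proved that a Moore-Penrose choice makes the non-minimal modes of a single history representation stable. The role of memory in stabilizing switched plants is studied in [11], where the feedback may be designed freely. These studies do not give the history length needed to switch among prescribed controllers.

### B. Control system architecture

This study keeps the architecture and threat model of [1]. A designer who knows the plant model prepares one gain for each controller. Any of these gains may be applied to the common queue at any time. Dwell times, queue resets, and special transitional gains are not used, and the lower bounds below concern this architecture.

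### C. Contribution

We prove that $k\ge 2$ stabilizing controllers of order at most $p$, for a minimal plant of order $n$, can always be switched safely with data length

$$L^\star=p+(k-1)(n+p-1). \tag{1}$$

Each controller is represented exactly, and the numbers of inputs and outputs are arbitrary. We also prove that (1) is the exact worst case for every minimal plant, provided that $p\ge n-1$ or the state is measured. Thus, unlike the state dimension in [4], the worst-case data length grows linearly in $k$, and additional actuators do not reduce it.

This growth stops when the controllers share a bound $\tau\ge1$ on the closed-loop time constant. A length of order $(n+p)\tau$ then suffices for any $k$. Under the preceding condition and for $n+p\ge4$, we give a lower bound on $n+L$ that matches both regimes up to constants.

### D. Outline

Section II fixes the notation and recalls the IOHFC. Section III formulates the switching problem. Section IV establishes (1), and Section V treats the effect of a stability margin. Section VI presents an example, and Section VII concludes. The proofs are collected in the Appendix.

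## II. Preliminaries

### A. Notation

A *Schur polynomial* is a monic real polynomial with all roots in the open unit disk. The constant $1$ is included. The forward shift is $(\sigma\eta)_t=\eta_{t+1}$, and $\iota=\sqrt{-1}$. The companion matrix of a monic polynomial $f$ of degree $M$ maps $(\eta_0,\dots,\eta_{M-1})$ to $(\eta_1,\dots,\eta_M)$ when $f(\sigma)\eta=0$.

A finite set of matrices is *jointly stable* if all products of length $t$ have norm at most $c\gamma^t$, for some $c>0$ and $\gamma\in(0,1)$. This holds if and only if the matrices are strict contractions in a common vector norm. Matrices with a common block triangular form are jointly stable if each set of corresponding diagonal blocks is jointly stable [12].

### B. Input-output history feedback controller

Consider a controllable and observable plant

$$x_{t+1}=A_{\rm p}x_t+B_{\rm p}u_t,\qquad y_t=C_{\rm p}x_t, \tag{2}$$

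with $x_t\in\mathbb R^n$, $n\ge1$, and $u_t\in\mathbb R^m$. For $i=1,\dots,k$, where $k\ge2$, let

$$z_{t+1}=A_iz_t+B_iy_t+E_ir_t,\qquad u_t=C_iz_t+D_iy_t+F_ir_t \tag{3}$$

be an observable controller of order at most $p$ that stabilizes (2). Here $r$ is a reference. We write $N=n+p$ and define

$$d_t=(r_{t-L},\dots,r_t,\ y_{t-L},\dots,y_t,\ u_{t-L},\dots,u_{t-1}).$$

**Definition 1.** A gain $K$ *represents* controller $i$ with data length $L$ if $u_L=Kd_L$ on every trajectory of (3), for arbitrary $z_0$, $y$, and $r$.

Such a gain exists for every $L\ge p$ [1, Theorem 1]. It is generally not unique, because Definition 1 constrains it only on histories that controller $i$ can produce. After a switch, the queue typically contains a history of another kind. The remaining freedom therefore determines the behavior under switching.

## III. Switched Input-Output History Feedback Controller

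This section considers the control law

$$u_t=K_{s(t)}d_t,\qquad s(t)\in\{1,\dots,k\}. \tag{4}$$

**Definition 2.** Gains $K_1,\dots,K_k$ are *switchable* if each $K_i$ represents controller $i$ and there are $c>0$ and $\gamma\in(0,1)$ such that (2) and (4), with $r_t=0$ for $t\ge0$, satisfy

$$\|(x_t,d_t)\|\le c\gamma^t\|(x_0,d_0)\|$$

for every switching signal, initial state, and initial queue.

With switchable gains, a loop that stops switching converges exponentially to the nominal response of the last controller. Indeed, that response also satisfies (4) for large $t$, and the difference of the two trajectories is a free response.

**Remark 1.** The closed-loop matrices are affine in the gain and are strict contractions in one norm. Stability therefore persists under time-varying convex combinations of switchable gains, and under sufficiently fine rounding of the gains. Rounding of $d_t$ enters as a bounded disturbance. Hence, for given bounds on the initial condition and reference, one plaintext modulus avoids overflow for all switching signals.

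For the analysis, set $r=0$ and $\mathsf x_t=(x_{t-L},u_{t-L},\dots,u_{t-1})\in\mathbb R^{n+mL}$. Then (2) defines matrices such that

$$\mathsf x_{t+1}=\mathsf A\mathsf x_t+\mathsf Bu_t,\qquad d_t=\mathsf C\mathsf x_t. \tag{5}$$

The pair $(\mathsf A,\mathsf B)$ is controllable, since one can first steer the plant state and then apply any $L$ inputs. By observability, $\mathsf C$ is injective when $L\ge n-1$.

Let $\mathcal B_i$ be the space of sequences $w=(x_t,u_t)_{t\ge0}$ generated by (2) and controller $i$ with $r=0$. For a plant trajectory $w$, put $\Pi w=(x_0,u_0,\dots,u_{L-1})$, so that

$$\Pi\sigma w=\mathsf A\Pi w+\mathsf Bu_L(w). \tag{6}$$

**Lemma 1.** The following statements hold.

1. The estimate in Definition 2 holds if and only if the matrices $\mathsf A+\mathsf BK_i\mathsf C$ are jointly stable.
2. If $K_i$ represents controller $i$, then $G_i=K_i\mathsf C$ satisfies
$$G_i\Pi w=u_L(w)\quad\text{for all }w\in\mathcal B_i. \tag{7}$$
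3. If $L\ge\max\{p,n-1\}$, every matrix $G_i$ satisfying (7) equals $K_i\mathsf C$ for some $K_i$ representing controller $i$.

The proof is given in Appendix B.

## IV. Worst-Case Data Length

### A. Sufficient data length

We begin with scalar recurrences. Given Schur polynomials, we seek multiples of a common degree whose companion matrices are jointly stable. Using the product of all the polynomials in every mode is one solution. The next lemma saves one degree for each additional nonconstant polynomial, even when there are no real roots.

**Lemma 2.** Let $\chi_1,\dots,\chi_k$ be Schur polynomials, and let

$$M\ge1+\sum_{i=1}^k\max\{\deg\chi_i-1,0\}.$$

Then each $\chi_i$ has a monic real multiple $f_i$ of degree $M$ such that the companion matrices of $f_1,\dots,f_k$ are jointly stable.

The proof is given in Appendix C. It uses a Blaschke product that is real at one root of each polynomial. The multivariable problem reduces to this lemma because, at length $L^\star$, the histories of sums of nominal trajectories leave at most one direction of the next input undetermined.

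**Theorem 1.** For the plant (2) and any stabilizing controllers (3) of order at most $p$, switchable gains exist for every $L\ge L^\star$. If $L\ge L^\star+k-1$, they can be chosen so that $\mathsf A+\mathsf BK_i\mathsf C$ is independent of $i$ and its spectral radius does not exceed the largest nominal closed-loop spectral radius.

The proof is given in Appendix D.

**Remark 2.** The construction for $L\ge L^\star+k-1$ uses only linear algebra and pole placement. Removing the last $k-1$ samples uses the Borsuk-Ulam theorem, so that part is an existence result.

### B. Necessary data length

The lower bounds use controllers with assigned closed-loop poles. The following assumption ensures that these exist.

**Assumption 1.** Either $p\ge n-1$ or $\operatorname{rank}C_{\rm p}=n$.

We say that a norm $\nu$ on $\mathbb R^M$ is *nonincreasing along* $\chi$ if every real solution of $\chi(\sigma)\eta=0$ satisfies

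$$\nu(\eta_1,\dots,\eta_M)\le\nu(\eta_0,\dots,\eta_{M-1}).$$

**Lemma 3.** Suppose that Assumption 1 holds, and let $\chi_1,\dots,\chi_k$ be Schur polynomials of degree $N$. There are controllers (3) of order $p$, with closed-loop characteristic polynomials $\chi_i$, that have the following property. If they admit switchable gains of length $L$, then some norm on $\mathbb R^{n+L}$ is nonincreasing along every $\chi_i$.

The proof is given in Appendix E. The conclusion does not involve the number of inputs, and the norm need not be quadratic. Placing the poles on $k$ widely separated time scales gives the converse of Theorem 1.

**Theorem 2.** Suppose that Assumption 1 holds. There are $k$ stabilizing controllers (3) of order $p$ that have no switchable gains for any $L<L^\star$.

The proof is given in Appendix F. Consequently, under Assumption 1, $L^\star$ is the least data length that works for all families of $k$ controllers. It depends on the plant only through its order.

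## V. Analysis of Stability Margin Effects

The controllers in Theorem 2 have closed-loop poles near the unit circle. This section restricts all nominal closed-loop spectral radii to at most $\rho\in(0,1)$. The corresponding time constant is $\tau=1/\ln(1/\rho)$.

**Theorem 3.** The following statements hold.

1. Any controllers (3) with closed-loop spectral radii at most $\rho$ have switchable gains for every
$$L\ge2N\lceil\tau\ln10\rceil.$$
Each gain can be constructed from its own controller, the plant, $p$, $\rho$, and $L$.
2. Suppose that Assumption 1 holds and $N\ge4$. There are $k$ controllers of order $p$, with closed-loop spectral radii at most $\rho$, for which switchable gains require
$$n+L>\frac1{16}\left\lfloor\frac N4\right\rfloor\min\{k,\tau\}.$$

The proof is given in Appendix G.

Let $L(k,\rho)$ be the least length that works for all such families. Under Assumption 1, with $N\ge4$ and $\tau\ge1$, Theorems 1 and 3 give

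$$\frac1{112}N\min\{k,\tau\}<n+L(k,\rho)\le8N\min\{k,\tau\}.$$

The first part of Theorem 3 also allows an operator to add controllers later. If a new controller meets the same bounds on order and spectral radius, neither the queue nor the existing gains need to change.

## VI. Numerical Example

Consider the plant $y_{t+1}=u_t$ and the two controllers

$$u_t=\pm y_t-\tfrac12y_{t-1}+r_t. \tag{8}$$

Here $n=p=1$ and $L^\star=2$. Both nominal loops have spectral radius $1/\sqrt2$. Since the controller state matrices are zero, the formula in [1] returns (8) for every $L\ge1$. Alternating the signs gives the two-step matrix

$$\begin{bmatrix}1&-1/2\\1&0\end{bmatrix}\begin{bmatrix}-1&-1/2\\1&0\end{bmatrix}=\begin{bmatrix}-3/2&-1/2\\-1&-1/2\end{bmatrix},$$

whose spectral radius is $1+\sqrt3/2>1$. For $L=1$, each controller can produce every data vector, so (8) is the only representation.

For $L=2$, add $\mp\frac12(u_{t-1}\mp y_{t-1}+\frac12y_{t-2}-r_{t-1})$ to (8). This term vanishes on the trajectories of the corresponding controller, and the result is

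$$u_t=r_t\pm\left(y_t-\tfrac14y_{t-2}-\tfrac12u_{t-1}+\tfrac12r_{t-1}\right). \tag{9}$$

With $r=0$ and $t\ge1$, the loop becomes $y_{t+1}=\pm(y_t/2-y_{t-2}/4)$. The absolute values of the coefficients sum to $3/4$, so these gains are switchable. Table I compares the responses.

**Table I.** Outputs for $y_0=1$, zero past data, $r=0$, and signs $+,-,+,\dots$

| $t$ | 0 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| Gains (8) | 1 | −1.5 | 2.75 | −5.125 | 9.5625 |
| Gains (9) | 1 | −0.5 | 0.5 | −0.3125 | 0.234375 |

For the quadruple-tank process in [1], $n=4$ and $p=2$. Theorem 1 shows that any two stabilizing PI tunings can be switched with $L=7$. This takes eight homomorphic multiplications per step, compared with three for the single tuning in [1].

## VII. Conclusion

This paper showed that finitely many stabilizing linear controllers of a minimal plant can share one history queue and be switched arbitrarily, without changing their nominal input-output behavior. With one gain per controller, the length $p+(k-1)(n+p-1)$ always suffices, and it is the exact worst case under Assumption 1. A common stability margin gives a second bound that is independent of $k$.

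Particular families may need less history. Computing the least length for a given family, and minimizing the switching transients at that length, remain open.

## Appendix

### A. Classical results

The proofs use the following facts.

- **Carathéodory-Fejér theorem [13].** Let $c=(c_0,\dots,c_\kappa)\ne0$. Among bounded analytic functions on the unit disk with these initial Taylor coefficients, exactly one has the least supremum norm. This norm is the spectral norm of the lower triangular Toeplitz matrix with first column $c$. The minimizer divided by its norm is a Blaschke product of degree at most $\kappa$.
- **Borsuk-Ulam theorem [14].** Every continuous odd map from the sphere $S^\kappa$ to $\mathbb R^\kappa$ has a zero.
- **Reduction to one channel [15].** For a controllable and observable plant (2), there are a matrix $D_0$ and vectors $g,h$ such that $(A_{\rm p}+B_{\rm p}D_0C_{\rm p},\,B_{\rm p}g,\,h^\top C_{\rm p})$ is controllable and observable.

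### B. Proof of Lemma 1

*Statement 1.* For $t\ge L$, the queue contains actual plant data. Thus (5) holds, and $(x_t,d_t)$ is a fixed linear function of $\mathsf x_t$. Moreover, $\|\mathsf x_L\|$ is at most a constant times $\|(x_0,d_0)\|$, uniformly over switching signals. Joint stability therefore implies the estimate.

Conversely, any $\mathsf x_0$ defines a plant past, and hence an initial condition for which (5) holds from time zero. For $t\ge L$, the vector $\mathsf x_t$ consists of $x_{t-L}$ and entries of $d_t$. It therefore decays exponentially, uniformly over switching signals.

*Statement 2.* This is Definition 1 applied to $d_L=\mathsf C\Pi w$.

*Statement 3.* Let $\mathcal D_i$ be the space of vectors $d_L$ that controller $i$ can produce, and let $K^0$ represent this controller. Suppose that $\mathsf C\mathsf x\in\mathcal D_i$, where $\mathsf x=(x_0,u_0,\dots,u_{L-1})$. Then some controller state $z_0$ reproduces these inputs from the corresponding plant outputs. The closed-loop trajectory $w$ starting at $(x_0,z_0)$ has $\Pi w=\mathsf x$, and so

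$$K^0\mathsf C\mathsf x=u_L(w)=G_i\mathsf x.$$

Since $\mathsf C$ is injective, $\mathsf C\mathsf x\mapsto G_i\mathsf x$ is a well-defined map on $\operatorname{im}\mathsf C$. We have shown that it agrees with $K^0$ on $\mathcal D_i\cap\operatorname{im}\mathsf C$. Any common linear extension of this map and $K^0|_{\mathcal D_i}$ is the required $K_i$. ∎

### C. Proof of Lemma 2

For each nonconstant $\chi_i$, choose a monic irreducible real factor $q_i$ and a root $\alpha_i$ of $q_i$. Let $\kappa$ be the number of indices for which $q_i$ is quadratic. We first find a Blaschke product $b$, with real coefficients and degree at most $\kappa$, such that every $\alpha_ib(\alpha_i)$ is real. Applying Borsuk-Ulam to extremal Blaschke products is an idea of Fisher and Micchelli [16].

If $\kappa=0$, take $b=1$. Otherwise, for real $c\in S^\kappa$, let $b_c$ be the normalized Carathéodory-Fejér minimizer. Uniqueness shows that $b_c$ has real coefficients and that $b_{-c}=-b_c$.

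If $c^{(j)}\to c$, the minimal norms converge, so every locally uniform limit of a subsequence of $b_{c^{(j)}}$ is the normalized minimizer for $c$. By Montel's theorem, $c\mapsto b_c(\alpha)$ is therefore continuous for $|\alpha|<1$. Apply Borsuk-Ulam to the $\kappa$ functions $\operatorname{Im}(\alpha_ib_c(\alpha_i))$ with $q_i$ quadratic. A common zero gives $b$, because the condition at real $\alpha_i$ is automatic.

After changing the sign of $b$ if necessary, write

$$\lambda b(\lambda)=\frac{\phi(\lambda)}{\phi^\#(\lambda)},\qquad\phi^\#(\lambda)=\lambda^{\deg\phi}\phi(1/\lambda).$$

Here $\phi$ is a Schur polynomial with $\deg\phi\le\kappa+1$. Since $\phi(0)=0$, we have $\deg\phi^\#<\deg\phi$. Put $\theta_i=\alpha_ib(\alpha_i)\in(-1,1)$, and put $\theta_i=0$ when $\chi_i=1$. The real polynomial $\phi-\theta_i\phi^\#$ is monic. For nonconstant $\chi_i$, it vanishes at $\alpha_i$ and is thus divisible by $q_i$.

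Let $\psi$ be the product of the polynomials $\chi_i/q_i$. Then $\deg\psi+\deg\phi\le M$. Multiply $\psi$ by a power of $\lambda$ to obtain equality, and define

$$f_i=\psi\,(\phi-\theta_i\phi^\#).$$

Each $f_i$ is a multiple of $\chi_i$. With $\zeta=\psi(\sigma)\eta$, the switched recurrence reads

$$(\phi(\sigma)\zeta)_t=\theta_{s(t)}(\phi^\#(\sigma)\zeta)_t.$$

This is a feedback connection of the gain $\theta_{s(t)}$ and the stable, strictly proper system $\phi^\#/\phi$, whose modulus on the unit circle is one. As $\max_i|\theta_i|<1$, the strict bounded real lemma gives a common quadratic Lyapunov function for this recurrence. The signal $\eta$ is obtained from $\zeta$ through the fixed stable filter $1/\psi$. The cascade is block triangular and hence jointly stable. ∎

### D. Proof of Theorem 1

If $N=1$, the controllers are static and the closed loops are scalar, so the first assertion is immediate. In all remaining cases of either assertion, $L\ge k-1\ge1$. Also $L\ge\max\{p,n-1\}$. By Lemma 1, it suffices to construct $G_i$ satisfying (7) with $\mathsf A+\mathsf BG_i$ jointly stable.

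*Step 1: Trajectories with zero history.* Let $\mathcal B=\sum_i\mathcal B_i$. This space is shift invariant and has dimension at most $kN$. The eigenvalues of $\sigma$ on it are nominal closed-loop poles. Define

$$\mathcal K_j=\{w\in\mathcal B:x_0=0,\ u_0=\dots=u_{j-1}=0\},\qquad\mathcal U_j=u_j(\mathcal K_j).$$

Then $\mathcal U_j\cong\mathcal K_j/\mathcal K_{j+1}$, and $\mathcal K_L$ is the kernel of $\Pi$ on $\mathcal B$. The spaces $\mathcal K_j$ decrease and have zero intersection, so they are eventually zero. The shift maps $\mathcal K_{j+1}$ into $\mathcal K_j$, which gives $\mathcal U_{j+1}\subseteq\mathcal U_j$. Since $x_0$ takes every value on $\mathcal B$,

$$(L+1)\dim\mathcal U_L\le\dim\mathcal K_0\le kN-n=L^\star+k-1\le2L.$$

Thus $\dim\mathcal U_j\le1$ for $j\ge L$. If $L\ge L^\star+k-1$, the same inequalities give $\mathcal U_L=0$, and hence $\mathcal K_L=0$.

*Step 2: Reduction to a scalar recurrence.* If $\mathcal K_L=0$, set $\mathcal R=0$ and go to Step 3. Otherwise, let $J\ge L$ be the last index with $\mathcal K_J\ne0$, and choose a nonzero $\bar w\in\mathcal K_J$. Then

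$$\sigma^{J-j}\bar w\in\mathcal K_j\setminus\mathcal K_{j+1}\qquad(0\le j\le J). \tag{10}$$

With $\kappa=J-L+1$, the sequences $\bar w,\dots,\sigma^{\kappa-1}\bar w$ form a basis of $\mathcal K_L$.

Let $\mathcal R$ be the span of all shifts of $\bar w$, and write $\dim\mathcal R=M+\kappa$. Let $n'\le n$ be the dimension of $x_0(\mathcal R)$. By (10), $\dim(\mathcal R\cap\mathcal K_0)\ge L+\kappa$, and so

$$M\ge n'+L.$$

Let $\mu$ be the minimal polynomial of $\sigma$ on the cyclic space $\mathcal R$. Identify $\mathcal R$ with the scalar solutions of $\mu(\sigma)\eta=0$, using the isomorphism that commutes with $\sigma$ and sends $\bar w$ to the solution with initial values $(0,\dots,0,1)$. Then $\mathcal K_L$ consists of the solutions whose first $M$ values vanish. Hence $(\eta_0,\dots,\eta_{M-1})$ are coordinates on $\Pi\mathcal R$.

The invariant subspace $\mathcal R\cap\mathcal B_i$ is the solution space of a Schur divisor $\chi_i$ of $\mu$. Since $\dim(\mathcal B_i\cap\mathcal K_0)\le p$, we have $\deg\chi_i\le n'+p$. If $n'+p\ge1$, then

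$$1+k(n'+p-1)=n'+p+(k-1)(n'+p-1)\le n'+L\le M.$$

If $n'+p=0$, then all $\chi_i=1$ and $M\ge1$. In both cases, Lemma 2 supplies multiples $f_i$ of degree $M$.

Define $\Lambda_i:\Pi\mathcal R\to\mathcal R$ as follows. Continue $(\eta_0,\dots,\eta_{M-1})$ by the recurrence $f_i$ through index $M+\kappa-1$, and thereafter by $\mu$. Then $\Pi\Lambda_i$ is the identity. Because $\kappa\ge1$, the map $\Pi\sigma\Lambda_i$ is the companion matrix of $f_i$. Because $\chi_i$ divides both $f_i$ and $\mu$, we have $\Lambda_i\Pi w=w$ on $\mathcal R\cap\mathcal B_i$.

*Step 3: Extension to $\mathcal V=\Pi\mathcal B$.* Observability of controller $i$ and $L\ge p$ make $\Pi$ injective on $\mathcal B_i$. We may therefore set $\Lambda_i\Pi w=w$ for $w\in\mathcal B_i$. This agrees with Step 2: if $\Pi w\in\Pi\mathcal R$, then $w\in\mathcal R$ because $\mathcal K_L\subseteq\mathcal R$. Extend $\Lambda_i$ to a linear right inverse $\mathcal V\to\mathcal B$ of $\Pi$, and set

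$$G_i\mathsf x=u_L(\Lambda_i\mathsf x)\qquad(\mathsf x\in\mathcal V).$$

Then (7) holds, and (6) gives $\mathsf A+\mathsf BG_i=\Pi\sigma\Lambda_i$ on $\mathcal V$. These maps leave $\Pi\mathcal R$ invariant and are jointly stable there. On $\mathcal V/\Pi\mathcal R\cong\mathcal B/\mathcal R$, they all induce the same stable map $\sigma$.

*Step 4: Extension to the whole space.* Choose a complement $\mathcal W$ of $\mathcal V$, and let $\mathsf P$ project onto $\mathcal W$ along $\mathcal V$. The pair $(\mathsf P\mathsf A|_{\mathcal W},\mathsf P\mathsf B)$ is controllable. Indeed, it is the quotient by $\mathcal V$ of the controllable pair $(\mathsf A+\mathsf BG_1,\mathsf B)$ when $G_1$ is extended by zero on $\mathcal W$. Choose a feedback on $\mathcal W$ that makes this quotient nilpotent, and use it for every $G_i$.

The matrices $\mathsf A+\mathsf BG_i$ are now block triangular with jointly stable diagonal blocks. This proves the first assertion. If $\mathcal K_L=0$, every $\Lambda_i$ is the inverse of $\Pi|_{\mathcal B}$. The matrices then coincide, and their nonzero eigenvalues are nominal poles. This proves the second assertion. ∎

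### E. Proof of Lemma 3

Take $D_0,g,h$ from Appendix A, and restrict the input to $u=D_0y+gv$ with $v$ scalar. In controllable canonical coordinates, the plant trajectories are parameterized by scalar sequences $\eta$:

$$x_t=T(\eta_t,\dots,\eta_{t+n-1})^\top,\qquad v=a(\sigma)\eta,\qquad y=b(\sigma)\eta.$$

Here $T$ is invertible, $a$ is monic of degree $n$, and $b(\lambda)=C_{\rm p}T(1,\dots,\lambda^{n-1})^\top$. The polynomials $a$ and $h^\top b$ are coprime.

There are a monic polynomial $P_i$ of degree $p$ and a polynomial row $Q_i$ of degree at most $p$ such that

$$P_ia-Q_ib=\chi_i.$$

If $p\ge n-1$, solve $q_ih^\top b\equiv-\chi_i\pmod a$ with $\deg q_i<n$, and take $Q_i=q_ih^\top$. If $\operatorname{rank}C_{\rm p}=n$, a constant $Q_i$ solves $Q_ib\equiv-\chi_i\pmod a$. In either case $\deg(Q_ib)<N$, so $P_i=(\chi_i+Q_ib)/a$ is monic of degree $p$.

Realize $P_i(\sigma)v=Q_i(\sigma)y$ in observer canonical form. Together with $u=D_0y+gv$, this is an observable controller of order $p$ with closed-loop polynomial $\chi_i$. Every solution of $\chi_i(\sigma)\eta=0$ gives a trajectory $w\in\mathcal B_i$.

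The linear map $\Gamma:(\eta_0,\dots,\eta_{n+L-1})\mapsto\Pi w$ is independent of $i$. It is injective, because $x_0$ determines the first $n$ values and each successive input determines one more.

If switchable gains exist, choose a norm $|\cdot|$ in which all $\mathsf A+\mathsf BK_i\mathsf C$ are contractions. Equations (6) and (7) give $|\Pi\sigma w|\le|\Pi w|$ on every $\mathcal B_i$. Thus $\nu(\cdot)=|\Gamma\,\cdot|$ is the required norm. ∎

### F. Proof of Theorem 2

There is nothing to prove when $N=1$. For $N\ge2$, apply Lemma 3 to

$$\chi_i(\lambda)=(\lambda-1+\varepsilon^i)^N,\qquad i=1,\dots,k.$$

If $L<L^\star$, then $M=n+L\le k(N-1)$. There are finitely many such $M$. It therefore suffices to fix one and show that, for all sufficiently small $\varepsilon>0$, no norm on $\mathbb R^M$ is nonincreasing along every $\chi_i$. Suppose instead that such norms $\nu_\varepsilon$ exist along a sequence $\varepsilon\to0$.

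*Step 1: Rescaling.* Use the differences $((\sigma-1)^j\eta)_0$, $0\le j<M$, as coordinates. Let $e_j$ be the corresponding unit vectors and $a_j=\nu_\varepsilon(e_j)>0$. Define

$$\nu_{\varepsilon,i}(c)=\frac{\nu_\varepsilon(c_0,\varepsilon^ic_1,\dots,\varepsilon^{i(M-1)}c_{M-1})}{\max_j\varepsilon^{ij}a_j}.$$

These norms are bounded by $\sum_j|c_j|$, and each equals one at some unit vector. Along a subsequence, they converge locally uniformly to nonzero seminorms $\bar\nu_i$, $i=1,\dots,k$. Put $I_i=\{j:\bar\nu_i(e_j)>0\}$. By the triangle inequality, $\bar\nu_i$ depends only on the coordinates in $I_i$.

*Step 2: The sets $I_i$ are ordered.* Let $j\in I_i$ and $j'\in I_{i+1}$. For some $\beta>0$ and all small $\varepsilon$ in the subsequence,

$$\varepsilon^{ij}a_j\ge\beta\varepsilon^{ij'}a_{j'},\qquad\varepsilon^{(i+1)j'}a_{j'}\ge\beta\varepsilon^{(i+1)j}a_j.$$

Multiplying gives $\varepsilon^{j'-j}\ge\beta^2$, so $j'\le j$. Hence

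$$\sum_{i=1}^k(\max I_i-\min I_i)\le M-1<k(N-1).$$

Fix $i$ such that $j_0=\min I_i$ and $j_1=\max I_i$ satisfy $j_1-j_0\le N-2$.

*Step 3: Invariance of the null space.* Let $\mathcal E$ be the $N$-dimensional space of sequences $c=(c_j)_{j\ge0}$ with $(S+1)^Nc=0$, where $(Sc)_j=c_{j+1}$. We apply the seminorms to the first $M$ entries of such sequences.

For $c\in\mathcal E$ and $\delta=\varepsilon^i$, put $\eta_t=((I+\delta S)^tc)_0$. Then $\chi_i(\sigma)\eta=0$ and

$$((\sigma-1)^j\eta)_t=\delta^j((I+\delta S)^tc)_j.$$

It follows that $\nu_{\varepsilon,i}((I+\delta S)^tc)\le\nu_{\varepsilon,i}(c)$. Taking $t=\lfloor\theta/\delta\rfloor$ and passing to the limit yields

$$\bar\nu_i(e^{\theta S}c)\le\bar\nu_i(c)\qquad(\theta\ge0).$$

The null space of $\bar\nu_i$ in $\mathcal E$ is thus invariant under $e^{\theta S}$, and hence under $S$.

*Step 4: Contradiction.* The recurrence $(S+1)^Nc=0$ is reversible, so some $c\in\mathcal E$ has

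$$c_{j_0}=\dots=c_{j_0+N-2}=0,\qquad c_{j_0+N-1}=1.$$

It vanishes on $I_i$, so $\bar\nu_i(c)=0$. However, $S^{j_0+N-1-j_1}c$ agrees with $e_{j_1}$ on $I_i$ and therefore has positive seminorm. This contradicts Step 3. ∎

### G. Proof of Theorem 3

*Statement 1.* The construction combines the pole powers of scattered look-ahead filtering [17] with the superstability condition used in [9]. Let $\alpha_1,\dots,\alpha_N$ be the closed-loop poles for controller $i$, padded with zeros. Put

$$\ell=\lceil\tau\ln10\rceil,\qquad P(\lambda)=\prod_{j=1}^N(1-\alpha_j^\ell\lambda).$$

Let $W$ be the Taylor polynomial of $1/P$ through degree $N-1$. Both $P$ and $W$ are real.

Since $|\alpha_j^\ell|\le1/10$, the coefficients of $1/P$ are dominated by those of $(1-\lambda/10)^{-N}$. Evaluating the latter at $\lambda=5$ shows that the absolute coefficient sum of $1/P-W$ is at most $(2/5)^N$. That of $P$ is at most $1.1^N$. Hence that of $1-WP$ is at most $0.44^N<1/2$. Therefore

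$$f_i(\lambda)=\lambda^L(WP)(\lambda^{-\ell})=\lambda^L-\sum_{j=1}^La_{ij}\lambda^{L-j},\qquad\sum_j|a_{ij}|<\tfrac12.$$

As $L\ge2N\ell$, this polynomial is divisible by $\prod_j(\lambda^\ell-\alpha_j^\ell)$, and thus by the closed-loop characteristic polynomial.

Fix $F_0$ with $A_{\rm p}+B_{\rm p}F_0$ stable, and set $v_t=u_t-F_0x_t$. Define

$$G_i\mathsf x_t=F_0x_t+\sum_{j=1}^La_{ij}v_{t-j},$$

whose right-hand side is a linear function of $\mathsf x_t$. The Cayley-Hamilton theorem gives $f_i(\sigma)v=0$ on $\mathcal B_i$, so (7) holds. Under any switching,

$$\|v_t\|\le\tfrac12\max_{1\le j\le L}\|v_{t-j}\|,\qquad x_{t+1}=(A_{\rm p}+B_{\rm p}F_0)x_t+B_{\rm p}v_t.$$

This proves joint stability. Lemma 1 then gives each $K_i$ without reference to the other controllers.

*Statement 2.* Put $b=\lfloor N/4\rfloor$, and let $H$ be the largest even integer not exceeding $b\min\{k,\tau\}$. It suffices to show that $M=n+L$ satisfies $M\ge1+H/16$. If $H=0$, this is trivial, and we take $\chi_i=\lambda^N$ in Lemma 3. Otherwise, let $\omega=e^{2\pi\iota/H}$ and apply Lemma 3 to

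$$\chi_i(\lambda)=\lambda^{N-4b}\prod_{j=(i-1)b}^{(i+1)b-1}(\lambda-\rho\omega^j)(\lambda-\rho\omega^{-j}).$$

Switchable gains give a norm $\nu$ on $\mathbb R^M$ that is nonincreasing along every $\chi_i$. Since $H\le kb$, each sequence

$$\eta^{(a)}_t=\rho^t\omega^{at}(1-\omega^t)^b,\qquad 0\le a<H,$$

solves one of the recurrences $\chi_i(\sigma)\eta=0$.

Let $\Omega=\operatorname{diag}(1,\omega,\dots,\omega^{M-1})$ and $\xi=(1,\rho,\dots,\rho^{M-1})^\top$. On $\mathbb C^M$, define the norm

$$\|\zeta\|_*=\max_{0\le a<H,\ \theta\in\mathbb R}\nu\big(\operatorname{Re}(e^{\iota\theta}\Omega^a\zeta)\big),$$

for which $\Omega$ is an isometry. The length-$M$ window of $\eta^{(a)}$ starting at time $t$ is $\rho^t\omega^{at}\Omega^a(I-\omega^t\Omega)^b\xi$. Comparing times $H/2$ and $0$ gives

$$\rho^{H/2}\|(I+\Omega)^b\xi\|_*\le\|(I-\Omega)^b\xi\|_*. \tag{11}$$

Suppose that $M-1<H/16$. Then $\Omega=e^{\iota\Theta}$, where $\Theta$ is diagonal with entries in $[0,\pi/8]$. As in the classical Fourier-series proof of Bernstein's inequality, we use the triangular wave expansion

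$$\theta=\frac1\pi\sum_{j\ge0}\frac{(-1)^j\sin(4(2j+1)\theta)}{(2j+1)^2},\qquad|\theta|\le\frac\pi8.$$

For every integer $j$, the matrix $\sin(j\Theta)=(\Omega^j-\Omega^{-j})/(2\iota)$ has induced norm at most one. Thus $\|\Theta\|_*\le\pi/8$, and

$$\|\Omega-I\|_*\le e^{\pi/8}-1<\tfrac12.$$

Substituting into (11) gives $\rho^{H/2}(3/2)^b\le(1/2)^b$. Hence $H\ge2b\tau\ln3$, which contradicts $H\le b\tau$. ∎

## References

[1] K. Teranishi, T. Sadamoto, and K. Kogiso, "Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption," arXiv:2109.10718, 2021.

[2] M. Schulze Darup, A. B. Alexandru, D. E. Quevedo, and G. J. Pappas, "Encrypted control for networked systems: An illustrative introduction and current challenges," *IEEE Control Syst. Mag.*, vol. 41, 2021.

[3] J. Kim, H. Shim, and K. Han, "Dynamic controller that operates over homomorphically encrypted data for infinite time horizon," *IEEE Trans. Autom. Control*, vol. 68, 2023.

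[4] J. P. Hespanha and A. S. Morse, "Switching between stabilizing controllers," *Automatica*, vol. 38, pp. 1905–1917, 2002.

[5] H. Niemann, J. Stoustrup, and R. B. Abrahamsen, "Switching between multivariable controllers," *Optim. Control Appl. Methods*, vol. 25, pp. 51–66, 2004.

[6] F. Blanchini, S. Miani, and F. Mesquine, "A separation principle for linear switching systems and parametrization of all stabilizing controllers," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] A. S. Morse, "Supervisory control of families of linear set-point controllers, Part 1: Exact matching," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[8] J. C. Mayo-Maldonado, P. Rapisarda, and P. Rocha, "Stability of switched linear differential systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[9] J. Miller, T. Dai, and M. Sznaier, "Superstabilizing control of discrete-time ARX models under error in variables," arXiv:2210.14893, 2022.

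[10] J. Lee, N. H. Jo, H. Shim, F. Dörfler, and J. Kim, "Ensuring stability of non-minimal modes in input-output data-driven representation," arXiv:2512.01238, 2025.

[11] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[12] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[13] C. Carathéodory and L. Fejér, "Über den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und über den Picard-Landauschen Satz," *Rend. Circ. Mat. Palermo*, vol. 32, 1911.

[14] J. Matoušek, *Using the Borsuk-Ulam Theorem*. Springer, 2003.

[15] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[16] S. D. Fisher and C. A. Micchelli, "The $n$-width of sets of analytic functions," *Duke Math. J.*, vol. 47, 1980.

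[17] K. K. Parhi and D. G. Messerschmitt, "Pipeline interleaving and parallelism in recursive digital filters, Part I: Pipelining using scattered look-ahead and decomposition," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.
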